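# Replayable Accuracy Certificates for Convex Minimization with Inexact Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** An accuracy certificate is built from the answers of an oracle, and a recipient who does not trust these answers has to request them again. An inexact oracle may then answer differently, which can destroy the certificate. We ask whether the query points can be chosen so that *every* admissible collection of answers yields a good certificate. We prove that each convex minimization problem in $\mathbb R^n$ has $O(n)$ points at which arbitrary $\delta$-subgradients and separators yield a certificate with residual $O(n\delta)$. The constants are absolute, and neither order can be improved, even for a quadratic objective. For a prescribed residual $\epsilon\ge\delta$, the worst-case number of points is $(1+\delta/\epsilon)^n$, up to a factor $O(n^2\ln n)$. The same points allow one to recover a primal solution from the Lagrange dual in a single round of parallel oracle calls.

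## 1 Introduction

Accuracy certificates were introduced by Nemirovski, Onn and Rothblum [16] and extended to inexact oracles by Gladin, Gasnikov and Dvurechensky [8]. A certificate assigns weights to the steps of an algorithm and thereby proves a bound on the optimality gap. One motivation given in [8] is that an outside party can check such a proof while knowing nothing about the algorithm.

This check takes the recorded subgradients on trust. Being a $\delta$-subgradient is a global property, and the oracle offers no test for it. What the recipient can do is call their own oracle at the recorded points. But a $\delta$-oracle is free to return other vectors, and these may certify nothing. This raises the following question.

> Is there a short list of points at which any admissible answers yield a certificate, and how much accuracy does this requirement cost?

We call such a list *replayable*. The list may depend on the problem, and the recipient chooses the weights after seeing the answers. Only the points are transmitted, and all calls can be made in parallel. A cutting plane method chooses its points adaptively and drives the residual to zero for any $\delta$ [8]. We show that fixing the points in advance has a cost which, in the worst case, is governed by $n$ and $\delta$ alone.

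**Related literature.** The certificates of [16, 8], and later ones such as [5], concern a single realized sequence of answers. Basu et al. [1] bound the size of optimality certificates by Helly numbers, with exact subgradients chosen by the prover. Closest to our setting is the work of Gladin [7], whose certificates remain valid when the recorded slopes are known only up to uncertainty sets. It optimizes the weights for given records, whereas we choose the points and ask how many are needed. The transfer theorem of [11] for inexact oracles and the parallel lower bounds of [15] deal with minimizing an unknown function. Our lower bounds hold even if the points are chosen with full knowledge of the function.

On the geometric side, quantitative Steinitz theorems [10] and results on polytope approximation [14] select a few vectors that surround the origin. We need a few *sets* of vectors such that any choice of representatives does so. Our selection step borrows two ideas: the greedy potential argument of Batson, Spielman and Srivastava [2], and the use of volumes of Minkowski differences from the linear-size $\ell_1$ sparsifiers of Reis and Rothvoss [18]. We are not aware of earlier bounds for replayable sets.

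**Contributions.**

- Every convex minimization problem has a replayable set of $O(n)$ points with residual $O(n\delta)$. No Lipschitz constant, diameter or logarithmic factor enters, and both orders are optimal.
- The worst-case number of points needed for residual $\epsilon\ge\delta$ is $(1+\delta/\epsilon)^n$, up to a factor $O(n^2\ln n)$.
- Exponential growth in $n\delta/\epsilon$ is unavoidable for any test at fixed points, even one that uses function values.
- A replayable set gives one-round primal recovery, and one-round re-optimization after a perturbation of the objective.

Section 2 defines replayable sets, and Section 3 applies them to Lagrange duality. Section 4 states the upper and lower bounds, and Section 5 lists what remains open. The proofs are collected in the appendices.

## 2 Replayable Sets and Their Properties

### 2.1 Problem Formulation

We work in the setting of [8]. A convex minimization problem (CMP) has the form
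$$\mathrm{Opt}=\inf_{x\in X}F(x),\tag{1}$$
where $X\subset\mathbb R^n$ is a solid (a compact convex set with nonempty interior), $n\ge2$, and $F:X\to\mathbb R\cup\{+\infty\}$ is convex and finite on $\operatorname{int}X$. Fix $\delta>0$. An *admissible answer* at a point $x$ is

- for $x\notin\operatorname{int}X$, a separator, that is, a vector $e\ne0$ with $\langle e,y-x\rangle\le0$ for all $y\in X$;
- for $x\in\operatorname{int}X$, a $\delta$-subgradient, that is, a vector $e$ with $F(y)\ge F(x)+\langle e,y-x\rangle-\delta$ for all $y\in X$.

Points of the second kind are called *productive*. At such points the oracle also reports a value $\tilde F(x)$ within $\delta$ of $F(x)$.

We write $\epsilon_{\rm opt}(x)=F(x)-\mathrm{Opt}$ and $t_+=\max\{t,0\}$. The support function of a set $A$ is $h_A$, the norm $\|\cdot\|$ is Euclidean, and $c,C$ denote positive absolute constants.

### 2.2 Replayable Sets

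Let $e_1,\dots,e_N$ be admissible answers at $x_1,\dots,x_N$, and let $I$ index the productive points. A *certificate* is a vector $\xi\in\mathbb R^N_+$ with $\sum_{t\in I}\xi_t=1$. Its *residual* is
$$\epsilon_{\rm cert}(\xi)=\max_{y\in X}\sum_{t=1}^N\xi_t\langle e_t,x_t-y\rangle .$$
By [8, Proposition 2.1], the point $\sum_{t\in I}\xi_tx_t$ is $(\epsilon_{\rm cert}(\xi)+\delta)$-optimal.

A small residual need not survive new answers. Take $F(x)=|x|$ on $[-1,1]$. The exact derivatives at $\pm\delta/2$ give a certificate with residual $\delta/2$. However, the answer $e=1$ is admissible at both points, and then every certificate has residual at least $1-\delta/2$.

**Definition 2.1.** A set $\{x_1,\dots,x_N\}$ is *$(\epsilon,\delta)$-replayable* for (1) if every choice of admissible answers at its points has a certificate with $\epsilon_{\rm cert}(\xi)\le\epsilon$. It is *strongly* replayable if this certificate can also be required to satisfy $\sum_t\xi_te_t=0$.

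For a strongly replayable set, the recipient finds the weights from the linear program
$$\min_{\xi\ge0}\Big\{\sum_t\xi_t\langle e_t,x_t\rangle:\ \sum_t\xi_te_t=0,\ \sum_{t\in I}\xi_t=1\Big\},\tag{2}$$
which uses no description of $X$. Our upper bounds produce strongly replayable sets, and our lower bounds apply to all replayable sets.

**Proposition 2.1.**

1. *Let $\epsilon_{\rm cert}(\xi)\le\epsilon$ and $\hat x\in\operatorname{int}X$. The computable number $E=\tilde F(\hat x)-\sum_{t\in I}\xi_t\tilde F(x_t)+\epsilon+3\delta$ satisfies*
$$\epsilon_{\rm opt}(\hat x)\le E\le\epsilon_{\rm opt}(\hat x)+\epsilon+5\delta.$$
2. *A set that is $(\epsilon,\delta+2\Delta)$-replayable for $F$ is $(\epsilon,\delta)$-replayable for every convex $F'$ with $F-\Delta\le F'\le F+\Delta$ on $X$.*

See Appendix A.1 for the proof.

By the first statement, one replayable set lets the recipient assess any proposed solution. No trust in the sender is needed, since the recipient computes the residual. By the second, one set serves all nearby objectives at once.

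## 3 Recovering a Primal Solution in One Round

Consider the problem $f_*=\min_{u\in U}\{f(u):g(u)\le0\}$, where $U$ is closed and convex and $f,g_1,\dots,g_n$ are convex. As in [8, Section 3], assume that it is solvable, that the Slater condition holds, and that some optimal multiplier has norm at most $L$. The dual is the CMP with
$$F(x)=-\min_{u\in U}\{f(u)+\langle x,g(u)\rangle\},\qquad X=\{x\ge0:\|x\|\le L+1\},$$
where $F$ is assumed finite on $X$.

If $u_t$ minimizes the Lagrangian at $x_t$ within $\delta$, then $-g(u_t)$ is an admissible answer. Proposition 3.1 of [8] states that, for any certificate built on such answers, the point $\hat u=\sum_{t\in I}\xi_tu_t$ has objective error and constraint violation at most $\epsilon_{\rm cert}(\xi)+\delta$. Definition 2.1 therefore gives the following.

**Proposition 3.1.** *Let $\{x_t\}$ be $(\epsilon,\delta)$-replayable for the dual. For every choice of $\delta$-minimizers $u_t$ of the Lagrangian at the productive points, some convex combination $\hat u$ of them satisfies*
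$$f(\hat u)-f_*\le\epsilon+\delta,\qquad \|[g(\hat u)]_+\|\le\epsilon+\delta .$$

Combined with Theorem 4.1 below, this gives $O(n)$ fixed multipliers such that any $\delta$-optimal responses to them can be mixed into an $O(n\delta)$-accurate primal solution.

## 4 Size and Accuracy of Replayable Sets

### 4.1 Reduction to a Covering Problem

Let $K\subset\mathbb R^d$ be a solid containing the origin, and let $q\in(0,1)$. A point $z\in\partial K$ *covers* a direction $y\ne0$ if $z-ry\in q\operatorname{int}K$ for some $r>0$. A subset of $\partial K$ is a *$q$-cover* if each direction is covered by one of its points.

**Lemma 4.1.** *Let $q=\epsilon/(\epsilon+\delta)$, and let $K\subset\mathbb R^{n+1}$ be the closure of*
$$K_0=\Big\{(sx,s):\ x\in\operatorname{int}X,\ \ 0<s<\exp\Big(-\frac{F(x)}{\epsilon+\delta}\Big)\Big\}.$$
*Then $K$ is a solid containing the origin. If $K$ has a $q$-cover of size $N$, then (1) has a strongly $(\epsilon,\delta)$-replayable set of size at most $N$.*

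See Appendix A.2 for the proof. Sets of the form $K_0$ are known from the ratio-of-uniforms sampling method [12].

### 4.2 Building Replayable Sets

Let $g\in\mathbb R^d$, and let $W=-W$ be a nonempty compact convex set. We call $(g,W)$ a *covering pair* if a single point of $\partial K$ covers all directions $y$ with $\langle g,y\rangle>h_W(y)$. The first lemma finds a pair that is effective against a given distribution of directions.

**Lemma 4.2.** *Let $0\in\operatorname{int}K$ and $d\ln(1/q)\le10^{-6}$. For every nonzero finite positive Borel measure $\nu$ on the unit sphere, there is a covering pair with*
$$\int\big(|\langle g,y\rangle|+100\,h_W(y)\big)\,d\nu<5\int\langle g,y\rangle_+\,d\nu .$$

The second lemma reduces a finite family of pairs to linear size.

**Lemma 4.3.** *Suppose finitely many vectors $g_i\in\mathbb R^d$ and nonempty compact convex sets $W_i=-W_i$ satisfy*
$$\sum_i\big(|\langle g_i,y\rangle|+100\,h_{W_i}(y)\big)<5\sum_i\langle g_i,y\rangle_+\qquad\forall y\ne0.\tag{3}$$
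*Then one can select at most $Cd$ indices so that each $y\neq0$ has $\langle g_i,y\rangle>h_{W_i}(y)$ for some selected $i$.*

**Theorem 4.1.** *For every $\delta>0$, every CMP in $\mathbb R^n$ has a strongly $(Cn\delta,\delta)$-replayable set of at most $Cn$ points.*

Both lemmas and the theorem are proved in Appendix B. Smaller residuals can be reached with more points.

**Theorem 4.2.** *For all $\epsilon,\delta>0$, every CMP in $\mathbb R^n$ has a strongly $(\epsilon,\delta)$-replayable set of size at most*
$$6(n+1)^2\,\ln\!\Big(5(n+1)^3\big(1+\tfrac\delta\epsilon\big)\Big)\,\Big(1+\frac\delta\epsilon\Big)^{n}.$$

See Appendix C.1 for the proof.

### 4.3 Lower Bounds

**Theorem 4.3.** *Let $F(x)=\frac{\epsilon+\delta}2\|x\|^2$, and let $X$ contain the ball of radius $\sqrt{1+2\epsilon/\delta}$ about the origin. The size $N$ of any $(\epsilon,\delta)$-replayable set satisfies*
$$N>n,\qquad N\ge2\Big(1+\frac\delta\epsilon\Big)^{n-1},\qquad \epsilon+\delta\ge\frac{c\,n\delta}{\ln(1+N/n)} .$$

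See Appendix C.2 for the proof. The first and third inequalities show that both orders in Theorem 4.1 are optimal.

**Corollary 4.1.** *Let $N_*(n,\epsilon,\delta)$ be the least $N$ such that every CMP in $\mathbb R^n$ has an $(\epsilon,\delta)$-replayable set of at most $N$ points. For $\epsilon\ge\delta$,*
$$\Big(1+\frac\delta\epsilon\Big)^n\le N_*(n,\epsilon,\delta)\le Cn^2\ln n\,\Big(1+\frac\delta\epsilon\Big)^n .$$

This follows from Theorems 4.2 and 4.3 because $1+\delta/\epsilon\le2$.

**Remark 4.1.** Solving these inequalities for $\epsilon$ shows that, for large $n$ and $n^3\le N\le2^n$, the best residual that $N$ points can guarantee is $\Theta(n\delta/\ln N)$.

One might hope that another kind of test at fixed points does much better than a certificate. The next statement rules this out.

**Proposition 4.1.** *Let $X$ be a simplex, $F\equiv0$, and $m=\big\lfloor\frac{(n+1)\delta}{2(\epsilon+\delta)}\big\rfloor$. Take fewer than $2^m$ points, including a proposed solution $\hat x\in\operatorname{int}X$. There are a convex function $F'$ and oracle answers at these points, values included, that are valid for both $F$ and $F'$, although $\hat x$ is not $\epsilon$-optimal for $F'$.*

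See Appendix A.3 for the proof.

## 5 Conclusions

Accuracy certificates can be made independent of the choices of an inexact oracle. Linearly many points give a residual of order $n\delta$. Polynomially many gain only a factor of order $\ln n$, and a residual of order $\delta$ requires exponentially many in the worst case.

Three matters are left open. First, the upper bounds are existence results: the recipient only solves (2), but we do not bound the sender's cost of finding the points. Second, the constants in Theorem 4.1 are large, and we have not optimized them. Third, for superlinear $N\le n^{2+o(1)}$, our bounds on the residual differ by a factor of at most $O(\ln(N/n))$.

## Appendix A. Proofs of the Propositions and Lemma 4.1

### A.1 Proof of Proposition 2.1

For $y\in X$, admissibility of the answers gives
$$\sum_{t\in I}\xi_tF(x_t)-F(y)\le\sum_t\xi_t\langle e_t,x_t-y\rangle+\delta\le\epsilon+\delta.$$
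Hence $\mathrm{Opt}\le\sum_{t\in I}\xi_tF(x_t)\le\mathrm{Opt}+\epsilon+\delta$. Replacing $\tilde F$ by $F$ changes $E$ by at most $2\delta$, which proves the first statement.

For the second, every $\delta$-subgradient of $F'$ is a $(\delta+2\Delta)$-subgradient of $F$, and the residual depends only on $X$, the points and the answers. ∎

### A.2 Proof of Lemma 4.1

Put $\theta=\epsilon+\delta$, so that $q\theta=\epsilon$. The set $K_0$ consists of the pairs $(w,s)$ with
$$s>0,\qquad w/s\in\operatorname{int}X,\qquad sF(w/s)+\theta s\ln s<0.$$
It is therefore open and convex. It is bounded because $X$ is bounded and $F$ is bounded below. Thus $K$ is a solid, $\operatorname{int}K=K_0$, and $0\in K$.

Write the nonzero points of the cover as $(s_tx_t,s_t)$ with $s_t>0$, and let $e_t$ be any admissible answers at the $x_t$. Fix $y\in\mathbb R^n$. The origin does not cover the direction $(y,1)$. Hence, for some $t$, some $r>0$ and some $(s'u,s')\in K_0$,
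$$(s_tx_t,s_t)-r(y,1)=q(s'u,s').$$
Equivalently,
$$r=s_t-qs',\qquad r(x_t-y)=qs'(u-x_t).$$

If $t\notin I$, then $\langle e_t,u-x_t\rangle<0$ because $u\in\operatorname{int}X$. Hence $\langle e_t,x_t-y\rangle<0$.

If $t\in I$, then $F(x_t)\ge-\theta\ln s_t$ because $(s_tx_t,s_t)\notin K_0$, while $F(u)<-\theta\ln s'$. Using $\ln a\le a-1$, we get
$$\langle e_t,u-x_t\rangle\le F(u)-F(x_t)+\delta<\theta\ln\frac{s_t}{s'}+\delta\le\theta\frac{s_t}{s'}-\epsilon .$$
Multiplying by $qs'$ gives $r\langle e_t,x_t-y\rangle<\epsilon(s_t-qs')=\epsilon r$.

Consequently, no $y\in\mathbb R^n$ solves the system
$$\langle e_t,x_t-y\rangle\ge\epsilon\quad(t\in I),\qquad\langle e_t,x_t-y\rangle\ge0\quad(t\notin I).$$
By the Farkas lemma, there is $\lambda\ge0$ with
$$\sum_t\lambda_te_t=0,\qquad \sum_t\lambda_t\langle e_t,x_t\rangle<\epsilon\sum_{t\in I}\lambda_t.$$
The inequalities with $t\notin I$ hold on $X$, so they are consistent on their own, and therefore $\sum_{t\in I}\lambda_t>0$. Dividing $\lambda$ by this sum gives the required certificate. ∎

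### A.3 Proof of Proposition 4.1

Let $b_0,\dots,b_n$ be the barycentric coordinates on $X$. Call an index $i$ *heavy* for a productive point $x_t$ if $b_i(x_t)\ge\frac{\delta}{m(\epsilon+\delta)}$. Each point has at most $m(\epsilon+\delta)/\delta\le(n+1)/2$ heavy indices. A uniformly random $m$-element set of indices is thus entirely heavy for $x_t$ with probability at most $2^{-m}$. By the union bound, some such set $J$ contains a non-heavy index $i(t)$ for every $t\in I$.

Define
$$\ell_t(x)=-\delta\,\frac{b_{i(t)}(x)}{b_{i(t)}(x_t)},\qquad F'=\max_{t\in I}\ell_t.$$
Then $\ell_t\le F'\le F=0$ on $X$ and $\ell_t(x_t)=-\delta$. So the vector $\nabla\ell_t$ and the value $-\delta/2$ are valid at $x_t$ for both functions. Separators do not depend on the objective. Finally, $F'(\hat x)\ge-\delta$, while $F'<-(\epsilon+\delta)$ at the barycenter of the face spanned by $J$. ∎

## Appendix B. Proof of Theorem 4.1

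We first establish a normalization of measures. We then prove Lemmas 4.2 and 4.3 and combine them.

### B.1 Normalizing the Measure

Let $V$ be the span of the support of $\nu$, and let $m=\dim V\le d$. All operators in this subsection act on $V$.

We use Lewis's change of density [13]. Let $A$ minimize $\int\|Ay\|\,d\nu$ subject to $\det A=1$. The minimum exists because the objective is a norm on operators. By stationarity, $\int Ay(Ay)^\top/\|Ay\|\,d\nu$ is a multiple of the identity.

Rescale $A$ so that $\|Ay\|\,d\nu$ is a probability measure. Denote expectation under it by $\mathbb E$, and set $u=y/\|Ay\|$. Then $u$ is bounded, and $\int f\,d\nu=\mathbb Ef(u)$ for every continuous positively homogeneous $f$. Moreover, $\mathbb E\,Au(Au)^\top=\mathrm{Id}/m$, so $\Sigma=\mathbb E\,uu^\top$ satisfies $u^\top\Sigma^{-1}u=m$.

**Lemma B.1.** *Let $\omega\ge1$ be a bounded random variable, and let $H=\mathbb E[uu^\top/\omega^2]$. Then $\mathbb E\sqrt{u^\top H^{-1}u}\le\sqrt m\,\mathbb E\omega$.*

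*Proof.* Put $\ell=u^\top H^{-1}u/\omega^2$ and fix $a>0$. Split $H=H_1+H_0$ and $\Sigma=\Sigma_1+\Sigma_0$ according to the event $\{\omega>a\}$ and its complement. Then $H_1\preceq a^{-2}\Sigma_1$ and $H_0\succeq a^{-2}\Sigma_0$.

For $P,Q\succeq0$ with $P+Q\succ0$, the quantity
$$\operatorname{tr}P(P+Q)^{-1}=m-\operatorname{tr}Q(P+Q)^{-1}$$
is nonincreasing in $Q$ and nondecreasing in $P$. Therefore
$$\mathbb E[\ell\,\mathbf 1_{\omega>a}]=\operatorname{tr}H_1H^{-1}\le\operatorname{tr}\Sigma_1\Sigma^{-1}=m\,\mathbb P(\omega>a).$$
Integration over $a$ gives $\mathbb E[\omega\ell]\le m\,\mathbb E\omega$. By the Cauchy–Schwarz inequality, $\mathbb E[\omega\sqrt\ell]\le\sqrt{\mathbb E\omega\cdot\mathbb E[\omega\ell]}\le\sqrt m\,\mathbb E\omega$. ∎

### B.2 Proof of Lemma 4.2

**Caps of the polar.** Let $K^\circ$ be the polar of $K$. For $z\in\partial K$, put
$$D_z=\{e\in K^\circ:\langle e,z\rangle\ge q\}.$$
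If $z$ does not cover $y$, then the ray $z-\mathbb R_+y$ misses $q\operatorname{int}K$. Separating these two sets gives $e\in D_z$ with $\langle e,y\rangle\le0$. Hence $(g,W)$ is a covering pair whenever every $e\in D_z$ has a positive multiple in $g+W$.

**Choice of the point.** Define
$$\beta(t)=4t_+-|t|-\ln(1+|t|),\qquad \phi(v)=\mathbb E\,\beta(\langle v,u\rangle).$$
We have $\beta'(t)=2+\frac t{1+|t|}\in(1,3)$ and $\beta''(t)=(1+|t|)^{-2}$. In particular, $\phi$ is convex and differentiable. Put
$$l(e)=\mathbb E\big[4\langle e,u\rangle_+-|\langle e,u\rangle|\big],\qquad\psi(e)=\inf_{\lambda>0}\big[\phi(\lambda e)-\ln\lambda\big].$$
The expression under the infimum equals $\lambda\,l(e)-\mathbb E\ln(1+\lambda|\langle e,u\rangle|)-\ln\lambda$. So the infimum is finite and attained if $l(e)>0$, and it equals $-\infty$ otherwise.

Since $l(e)+l(-e)=2\,\mathbb E|\langle e,u\rangle|$ and $0\in\operatorname{int}K^\circ$, the function $l$ is positive somewhere on $K^\circ$. The function $\psi$ is upper semicontinuous, so it attains its maximum over $K^\circ$ at some $e_*$, and $l(e_*)>0$. Let $\lambda_*$ attain the infimum for $e_*$, and set
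$$g=\lambda_*e_*,\qquad z=\lambda_*\nabla\phi(g).$$
Stationarity in $\lambda$ gives $\langle\nabla\phi(g),g\rangle=\langle z,e_*\rangle=1$.

Let $e\in K^\circ$. Since $\psi(e)\le\psi(e_*)$, there is $a_e>0$ such that $v_e=a_e\lambda_*e$ satisfies $\phi(v_e)-\phi(g)\le\ln a_e$. Consequently,
$$0\le\phi(v_e)-\phi(g)-\langle\nabla\phi(g),v_e-g\rangle\le1+\ln a_e-a_e\langle z,e\rangle.\tag{4}$$
As $1+\ln a\le a$, this gives $\langle z,e\rangle\le1$ on $K^\circ$, with equality at $e_*$. Thus $z\in\partial K$.

For $e\in D_z$, the right-hand side of (4) is at most $1+\ln a_e-qa_e$. This quantity is therefore nonnegative, which bounds $a_e$ uniformly, and it never exceeds $\ln(1/q)$. Let $W$ be the closed convex hull of $\{\pm(v_e-g):e\in D_z\}$. Then $W$ is compact, and $(g,W)$ is a covering pair.

**Size of $W$.** Write $t=\langle g,u\rangle$ and $\omega=1+|t|+h_W(u)$, and let $H$ be as in Lemma B.1. For $e\in D_z$, we have $\beta''\ge\omega^{-2}$ between $t$ and $\langle v_e,u\rangle$. Taylor's formula and (4) yield
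$$\tfrac12\,\mathbb E\big[\langle v_e-g,u\rangle^2/\omega^2\big]\le\ln(1/q).$$
By the Cauchy–Schwarz inequality on $V$, it follows that $h_W(u)^2\le2\ln(1/q)\,u^\top H^{-1}u$. Lemma B.1 now gives
$$\mathbb Eh_W(u)\le\sqrt{2d\ln(1/q)}\;\mathbb E\omega\le\tfrac1{701}\big(1+\mathbb E|t|+\mathbb Eh_W(u)\big).$$
We have $1=\mathbb E[t\beta'(t)]\le3\,\mathbb Et_+$. Also, $l(g)>0$ means that $\mathbb E|t|<4\,\mathbb Et_+$. Hence $700\,\mathbb Eh_W(u)\le7\,\mathbb Et_+$, and
$$\mathbb E|t|+100\,\mathbb Eh_W(u)<5\,\mathbb Et_+ .\qquad∎$$

### B.3 Proof of Lemma 4.3

Let $Z=\sum_i[-g_i,g_i]$, which is a solid by (3). For a compact convex set $A$, define the normalized mixed volume
$$\sigma(A)=V(Z,\dots,Z,A)/\operatorname{vol}Z.$$
It is nonnegative, monotone and Minkowski linear, and $\sigma(Z)=1$. Minkowski's first inequality states that $\sigma(A)\ge(\operatorname{vol}A/\operatorname{vol}Z)^{1/d}$; see [20].

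Put $\sigma_i=\sigma([-g_i,g_i])$ and $W_i'=W_i+\frac{\sigma_i}{100}Z$. Since $\sum_i\sigma_i=1$ and $h_Z(y)=\sum_i|\langle g_i,y\rangle|$, inequality (3) implies
$$\sum_i\big(|\langle g_i,y\rangle|+100\,h_{W'_i}(y)\big)<10\sum_i\langle g_i,y\rangle_+\qquad\forall y\ne0.\tag{5}$$

For a polytope $M$, we use the potential
$$\Phi(M)=\inf_{\zeta\in\mathbb R^d}\int_M\exp\langle\zeta,x\rangle\,dx\le\operatorname{vol}M .$$
Here $-\ln\Phi(M)$ is the entropic barrier [4] of $M$ evaluated at the origin. We have $\Phi(M)>0$ exactly when $0\in\operatorname{int}M$, and then the infimum is attained. By symmetry, $\Phi(Z)=\operatorname{vol}Z$. Write $M\ominus W=\{x:x+W\subseteq M\}$.

**Claim.** *There is an absolute constant $\alpha>0$ with the following property. For every polytope $M$ with $0\in\operatorname{int}M$, there are an index $i$ and a number $s>0$ such that the polytope*
$$M^+=(M\ominus sW_i')+[0,sg_i]$$
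*satisfies $\Phi(M^+)\ge(1+\alpha/4)\Phi(M)$.*

Throughout the proof of the claim, $\alpha$ is taken sufficiently small.

*Step 1: choice of $i$ and $s$.* Let $\zeta$ attain $\Phi(M)$, and let $\mu$ be the measure on $\mathbb R^d$ with density $\rho(x)=\exp\langle\zeta,x\rangle/\Phi(M)$. Then $\mu(M)=1$ and $\int_Mx\,d\mu=0$. Let $\Gamma_j$ be the facets of $M$, with outer unit normals $v_j$, and put
$$S(A)=\sum_jh_A(v_j)\int_{\Gamma_j}\rho .$$
The divergence theorem gives $S(\{a\})=\langle\zeta,a\rangle$. Hence $|\langle\zeta,a\rangle|\le S(A)$ whenever $a\in A=-A$.

By (5), some index $i$ satisfies
$$S([-g_i,g_i])+100\,S(W_i')<10\,S([0,g_i]).$$
Choose $s$ so that $S([0,sg_i])=\alpha$, and write $g=sg_i$ and $W=sW_i'$. Then $S(W)\le\alpha/10$ and $|\langle\zeta,g\rangle|\le10\alpha$.

*Step 2: the mass grows.* Let $M^-=M\ominus W$, and choose $w_j\in W$ with $\langle w_j,v_j\rangle=h_W(v_j)$. For $x\in M\setminus M^-$, take the largest $r\in[0,1)$ with $x+rW\subseteq M$. Then $x+rw_j\in\Gamma_j$ for some $j$. So the prisms $\Gamma_j-[0,w_j]$ cover $M\setminus M^-$, and
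$$\mu(M\setminus M^-)\le\tfrac{\alpha}{10}\exp(\alpha/10).$$
Similarly, let $\hat M=M+[0,g]$. The prisms $\Gamma_j+[0,g]$ with $\langle g,v_j\rangle>0$ cover $\hat M\setminus M$, so
$$\mu(\hat M\setminus M)\le\alpha\exp(10\alpha)\le2\alpha .$$

The function $r\mapsto\mu(M\cap(M-rg))$ is log-concave by Prékopa's theorem. At $r=0$ it has value $1$ and right derivative $-S([0,g])=-\alpha$. Its value at $r=1$ is therefore at most $\exp(-\alpha)$. Thus the set $A=M^-\setminus(M-g)$ satisfies
$$\mu(A)\ge1-\exp(-\alpha)-\mu(M\setminus M^-).$$
The sets $M^-$ and $A+g$ are disjoint subsets of $M^+$. Hence
$$\mu(M^+)\ge\mu(M^-)+\exp(-10\alpha)\,\mu(A)\ge1+\tfrac45\alpha-O(\alpha^2)\ge1+\tfrac\alpha2 .$$

*Step 3: changing $\zeta$ loses little.* Let $U$ be any linear function, and put $b=\int_{\hat M}|U|\,d\mu$. By Borell's lemma, $\|U\|_{L^4}\le C\|U\|_{L^1}$ under every log-concave probability measure [3, Section 2.4]. Apply this to the normalized restriction of $\mu$ to $\hat M$. Hölder's inequality then shows that the integral of $|U|$ over any subset of $\hat M$ of measure at most $2\alpha$ is at most $\gamma b$, where $\gamma=C(2\alpha)^{3/4}$.

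Both $\hat M\setminus M$ and $\hat M\setminus M^+$ are such subsets, and $\int_MU\,d\mu=0$. Therefore
$$\int_{M^+}U\,d\mu\ge-2\gamma b,\qquad\int_{M^+}U_+\,d\mu\ge\frac{(1-3\gamma)b}2\ge\frac b4 .$$
Since $\mu(M^+)\le2$, the second bound gives $\int_{M^+}U_+^2\,d\mu\ge b^2/32$. Using $\exp U\ge1+U+U_+^2/2$, we obtain
$$\int_{M^+}\exp U\,d\mu\ge1+\frac\alpha2-2\gamma b+\frac{b^2}{64}\ge1+\frac\alpha2-64\gamma^2\ge1+\frac\alpha4,$$
because $\gamma^2=O(\alpha^{3/2})$. The infimum of the left-hand side over $U$ is $\Phi(M^+)/\Phi(M)$. This proves the claim.

**Iteration.** Start from $M_0=Z$ and apply the claim $T=\lceil d\ln101/\ln(1+\alpha/4)\rceil$ times. Let $i_k$ and $s_k$ be the indices and scalars used. Then
$$\operatorname{vol}M_T\ge101^d\operatorname{vol}Z,\qquad M_T\subseteq Z+\sum_ks_k[-g_{i_k},g_{i_k}].$$
Applying $\sigma$ gives $\sum_ks_k\sigma_{i_k}\ge100$. Since $0\in\operatorname{int}M_T$ and $h_{M\ominus W}\le h_M-h_W$, every $y\ne0$ satisfies
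$$
\begin{aligned}
0<h_{M_T}(y)&\le h_Z(y)+\sum_ks_k\Big(\langle g_{i_k},y\rangle_+-h_{W_{i_k}}(y)-\frac{\sigma_{i_k}}{100}h_Z(y)\Big)\\
&\le\sum_ks_k\big(\langle g_{i_k},y\rangle_+-h_{W_{i_k}}(y)\big).
\end{aligned}
$$
Some term of the last sum is positive. As $h_{W_{i_k}}\ge0$, its index has $\langle g_{i_k},y\rangle>h_{W_{i_k}}(y)$. ∎

### B.4 Completing the Proof

First let $K$ and $q$ be as in Lemma 4.2. Consider the convex cone of continuous functions on the unit sphere generated by
$$y\mapsto5\langle g,y\rangle_+-|\langle g,y\rangle|-100\,h_W(y),$$
where $(g,W)$ ranges over covering pairs. Suppose it contains no strictly positive function. By the Hahn–Banach and Riesz theorems, some nonzero positive measure then gives every generator a nonpositive integral. This contradicts Lemma 4.2.

Positive multiples of covering pairs are covering pairs, so (3) holds for a finite family of them. By Lemma 4.3, $K$ has a $q$-cover of size at most $Cd$.

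Now let $d=n+1$ and $\epsilon=2\cdot10^6\,d\,\delta$, and take $K$ and $q$ from Lemma 4.1. Then $d\ln(1/q^2)\le2d\delta/\epsilon\le10^{-6}$. The origin lies on $\partial K$, so we move the center. Choose $p\in\operatorname{int}K$ and put $o=qp/(1+q)\in\operatorname{int}K$. Then
$$o+q^2(K-o)=q\big(qK+(1-q)p\big)\subseteq qK .$$
By the first part, $K-o$ has a $q^2$-cover of size at most $Cd$. Its translate by $o$ is a $q$-cover of $K$, and Lemma 4.1 finishes the proof. ∎

## Appendix C. Proofs of Theorems 4.2 and 4.3

### C.1 Proof of Theorem 4.2

By Lemma 4.1, it suffices to show that every solid $K\subset\mathbb R^d$ containing the origin has a $q$-cover of size at most $6d^2q^{1-d}\ln(5d^3/q)$. We combine random points with a net, in the manner of Rogers [19].

Covers are preserved by invertible linear maps. By Petty's theorem [17], we may therefore assume that $\int_{\partial K}\langle v,y\rangle^2=A/d$ for all unit $y$, where $v$ is the outer unit normal and $A$ is the surface area. The projection of $K$ along $y$ then has volume
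$$P(y)=\frac12\int_{\partial K}|\langle v,y\rangle|\ge\frac A{2d}.$$

Let $r$ be the inradius of $K$, $p$ the center of a largest inscribed ball, and $D$ the diameter. We use two standard inequalities: $\operatorname{vol}K\le rA$, and $\operatorname{vol}K\ge D\,P(y)/d$ when $y$ is parallel to a diameter. Together they give $D\le2d^2r$.

Put $K'=q\big((1-\frac1d)K+\frac pd\big)$. The $(qr/d)$-neighborhood of $K'$ lies in $qK$. For a unit vector $y$, let
$$G_y=\partial K\cap(\operatorname{int}K'+\mathbb R_+y).$$
The sets $G_y$ and $\operatorname{int}K'$ have the same projection along $y$. So the area of $G_y$ is at least
$$\big(q(1-\tfrac1d)\big)^{d-1}P(y)\ge\pi_0A,\qquad\text{where }\ \pi_0=\frac{q^{d-1}}{2\mathrm e\,d}.$$

A point $z\in G_y$ has the form $w+sy$ with $w\in\operatorname{int}K'$ and $0<s\le D$. If $\|y'-y\|\le q/(2d^3)$, then $z-sy'=w+s(y-y')\in q\operatorname{int}K$. So $z$ covers $y'$.

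The unit sphere has a $q/(2d^3)$-net of size at most $(5d^3/q)^d$. Draw $N=\lfloor6d^2q^{1-d}\ln(5d^3/q)\rfloor$ independent points from the normalized surface measure of $K$. The probability that they all miss $G_y$ for some $y$ in the net is at most $(5d^3/q)^d\exp(-\pi_0N)<1$. Hence some outcome is a $q$-cover. ∎

### C.2 Proof of Theorem 4.3

After scaling, we may assume that $\epsilon=q$, $\delta=1-q$ and $F(x)=\|x\|^2/2$. The radius in the statement is then $R=\sqrt{(1+q)/(1-q)}$. Every vector within distance $\sqrt{2\delta}$ of $x$ is a $\delta$-subgradient at $x$.

Let $\{x_t\}$ be replayable. Suppose that some $y$ with $\|y\|=R$ satisfies
$$\langle x_t,y\rangle<(1+q)\|x_t\|\qquad\text{for all productive }x_t\ne0.\tag{6}$$
For a productive point with $\rho=\|x_t\|$, we then have
$$
\begin{aligned}
2\delta\|x_t-y\|^2&\ge2(1-q)\big(\rho^2-2(1+q)\rho+R^2\big)\\
&=\big(1+q-(1-q)\rho\big)^2+(1-q^2)(\rho-1)^2>0 .
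\end{aligned}
$$
Let the oracle answer $e_t=x_t+\sqrt{2\delta}\,(x_t-y)/\|x_t-y\|$. Then
$$\langle e_t,x_t-y\rangle=\rho^2-\langle x_t,y\rangle+\sqrt{2\delta}\,\|x_t-y\|\ge q+(\rho-1)^2,$$
and the inequality is strict if $\rho>0$. In all cases the left-hand side exceeds $\epsilon$. Separators satisfy $\langle e_t,x_t-y\rangle\ge0$ because $y\in X$. Hence every certificate has residual greater than $\epsilon$, a contradiction.

So no such $y$ satisfies (6). Since $(1+q)/R=\sqrt{1-q^2}$, the caps of angular radius $\arcsin q$ centered at the vectors $x_t/\|x_t\|$ cover the unit sphere. Each cap has area at most that of a hemisphere of radius $q$, so its normalized area is at most $q^{n-1}/2$. This gives $N\ge2q^{1-n}$.

The covering also shows that the convex hull of these unit vectors contains the ball of radius $\sqrt{1-q^2}$. In particular, $N>n$. By the theorem of Carl–Pajor and Gluskin [6, 9], the convex hull of $N>n$ unit vectors has volume at most that of a ball of radius $C\sqrt{\ln(1+N/n)/n}$. Therefore
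$$\frac{\delta}{\epsilon+\delta}=1-q\le1-q^2\le\frac{C^2\ln(1+N/n)}n .\qquad∎$$
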